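# Randomized minimization of two-stage stochastic linear programs with fixed complete recourse using $o(1/\epsilon)$ unsmoothed cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

This note asks whether smoothing is needed to solve a two-stage stochastic linear program in $O(1/\epsilon)$ passes over its scenarios. Under fixed complete recourse, exact objective values and aggregated L-shaped cuts, taken at randomly perturbed and possibly infeasible first-stage points, are shown to do better. An $\epsilon$-optimal solution is obtained with high probability after $\tilde O(\epsilon^{-10/11})$ passes, with a constant polynomial in the number of second-stage rows. It is also obtained after $\tilde O(\epsilon^{-7/8})$ passes, with a constant quadratic in the number of dual vertices. For a given Lipschitz bound and first-stage radius, neither count depends on the first-stage dimension or the number of scenarios. A worst-case lower bound of $\Omega(\epsilon^{-2/3})$ passes is also proved.

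## 1 Introduction

The problem studied here is

$$\min\{f(x)=\mathbb E[F(x,\boldsymbol\xi)]:\ x\in X\}, \tag{1}$$

where $\xi=(q,h,T)$ and

$$F(x,\xi)=c^\top x+\max\{\pi^\top(h+Tx):\ \pi\in\Pi(q)\},\qquad \Pi(q)=\{\pi\in\mathbb R^{m_2}: W^\top\pi\le q\}. \tag{2}$$

The assumptions are those of Ahmed [1]. The set $X\subset\mathbb R^{n_1}$ is non-empty, compact and convex. The matrix $W\in\mathbb R^{m_2\times n_2}$ is fixed and satisfies $\mathrm{pos}\,W=\mathbb R^{m_2}$. Each $\Pi(q)$ is non-empty, and $\mathbb E\|\boldsymbol\xi\|^2<\infty$. Hence $\Pi(q)$ is a polytope and $f$ is finite on all of $\mathbb R^{n_1}$. Let $x^*$ be an optimal solution and $f^*=f(x^*)$. We call $f(x)-f^*$ the *gap* of $x$.

Our bounds involve four known parameters.

- $m=m_2+1$. The function $F(\cdot,\xi)$ depends on $x$ only through $P_\xi x$, the projection onto the span of $c$ and the rows of $T$. This span has dimension at most $m$.
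- $K\ge2$ bounds the number of vertices of $\Pi(q)$. One can take $K=\binom{n_2}{m_2}$.
- $G\ge\mathbb E[L(\boldsymbol\xi)]$, where $L(\xi)=\|c\|+\|T\|\max_{\pi\in\Pi(q)}\|\pi\|$ is a Lipschitz constant of $F(\cdot,\xi)$. The expectation is finite by Hoffman's lemma.
- $R\ge\max_{x\in X}\|x-x_0\|$ for a given $x_0\in X$.

A *sweep* at $x\in\mathbb R^{n_1}$ solves the second-stage linear programs and returns only

$$f(x)\quad\text{and}\quad g(x)=\mathbb E[a(x,\boldsymbol\xi)],\qquad a(x,\xi)=c+T^\top\pi(x,\xi).$$

Here $\pi(x,\xi)$ is an optimal vertex in (2), chosen by an arbitrary measurable rule. This is the information used by the single-cut L-shaped method [15]. We count sweeps, and assume that the convex master problems are solved exactly.

Regularized L-shaped methods need $O(1/\epsilon^2)$ sweeps in the absence of a sharpness assumption [2]. The same order is optimal for general Lipschitz convex functions in high dimension [11]. Cutting plane methods need $O(n_1\log\frac1\epsilon)$ sweeps [14]. Ahmed [1] obtained $O(1/\epsilon)$ iterations, independently of $n_1$ and the number of scenarios. He subtracts $\frac\mu2\|\pi\|^2$ inside (2) and applies Nesterov's method [12] to the resulting function $f_\mu$, so each iteration solves a quadratic program for every scenario. We ask whether that change of subproblem is what produces the faster rate.

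Two recent lines of work are close to this question. Bullins et al. [4] and Loginov et al. [10] obtain $\tilde O(1/\epsilon)$ subgradient calls when the feasible set is small relative to a known set of subgradients, as for the $\ell_1$ ball. Karmarkar et al. [6] solve composite bilinear games of bounded Frobenius norm with $O(\epsilon^{-2/3})$ matrix-vector products; see also [9] for quadratics. Their oracle accepts arbitrary dual vectors, and work on the second-stage constraints would not be counted, so it gives no bound on sweeps. To our knowledge, no earlier method needs only $o(1/\epsilon)$ sweeps uniformly in $n_1$ and the distribution.

We show that a randomized method does, provided it may sweep outside $X$. Up to logarithms it needs

$$m^{5/4}(GR/\epsilon)^{10/11}\qquad\text{or}\qquad K^2(GR/\epsilon)^{7/8}$$

sweeps (Theorems 3.1 and 4.1). These counts improve on [1] once $\epsilon$ is small in relation to the size of the second stage. Theorem 5.1 gives a lower bound with exponent $2/3$. The exact exponent is left open.

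## 2 An inscribed ellipsoid framework

A *cut* is a pair $(g,p)$, standing for the inequality $g^\top(x-p)\le0$. Some cuts will cost more sweeps than others, so we keep $J$ lists $\mathcal C_i$ and give the cuts in $\mathcal C_i$ a weight $w_i>0$. Fix a budget $N$ and put $s_i=R\sqrt{10Jw_i/N}$. The *master problem* is

$$\Phi=\min\ \sum_i w_i\Big(\frac{\|x-x_0\|^2}{s_i^2}-\log\det H_i\Big) \tag{3}$$

over $x\in X$ and matrices $0\prec H_i\preceq I$ satisfying

$$s_i\sqrt{g^\top H_ig}\le g^\top(p-x)\qquad\forall\,(g,p)\in\mathcal C_i .$$

It is convex in $x$ and the $H_i^{1/2}$. We call its optimal $x$ the *center*. If a cut has $g=0$, we declare the master infeasible.

This is the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [14], with two changes. The objective is regularized, in the spirit of [8], and several ellipsoids share one center. The next lemma adapts the volume argument of [14].

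**Lemma 1** *Let $v$ be the center and $g\neq0$. Adding $(g,v)$ to $\mathcal C_i$ increases $\Phi$ by at least $2w_i\log\frac98>w_i/5$.*

Proof: Take an optimal solution of the old master, with center $v$, and a feasible solution of the new one, with center $v'$ and value $\Phi'$. It suffices to construct a solution of the old master at $\bar v=(v+v')/2$ with value at most $(\Phi+\Phi')/2-w_i\log\frac98$.

Consider any one list and drop its index. Write its two matrices as $H=SS^\top$ and $H'=S\Lambda^2S^\top$, with $\Lambda=\mathrm{diag}(\lambda_j)\succ0$. Put $d=(v'-v)/(2s)$. For an old cut $(a,p)$, the number $t=a^\top(p-\bar v)/s$ satisfies

$$t+a^\top d\ge\|S^\top a\|,\qquad t-a^\top d\ge\|\Lambda S^\top a\|. \tag{4}$$

Adding these inequalities shows that $\bar H=\frac14S(I+\Lambda)^2S^\top\preceq\frac12(H+H')\preceq I$ is feasible at $\bar v$. Moreover,

$$\frac{\det\bar H}{\sqrt{\det H\det H'}}=\prod_j\frac{(1+\lambda_j)^2}{4\lambda_j}\ge1 .$$

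We use $\bar H$ for every list other than $\mathcal C_i$. We also use it for $\mathcal C_i$ if some $\lambda_j\le\frac12$, since the product is then at least $\frac98$.

Suppose instead that all $\lambda_j>\frac12$ for $\mathcal C_i$. Multiplying the inequalities (4) gives $t^2\ge a^\top\tilde Ha$, where $\tilde H=S\Lambda S^\top+dd^\top$. The new cut gives $\|\Lambda S^\top g\|\le-2g^\top d$, and so $\|\Lambda^{-1}S^{-1}d\|\ge\frac12$. Therefore

$$\frac{\det\tilde H}{\sqrt{\det H\det H'}}=1+(S^{-1}d)^\top\Lambda^{-1}S^{-1}d\ge\frac98 .$$

As $\tilde H\preceq I+dd^\top$, at most one eigenvalue of $\tilde H$ exceeds $1$. Lowering it to $1$ gives a feasible matrix and reduces $\log\det$ by at most $\|d\|^2$. This loss is recovered from the quadratic term in (3), whose value at $\bar v$ is $\|d\|^2$ less than the average of its values at $v$ and $v'$. □

We say that $(g,p)$ has *depth* $\delta>0$ if $g^\top(p-x^*)\ge\delta$. Write $\|\cdot\|_*$ for the nuclear norm.

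**Theorem 2.1** *Suppose that cuts are added one at a time, each at the current center, and that each has a positive depth. Then the master stays feasible. Let $M_i$ have columns $g/\delta$, one for each cut of $\mathcal C_i$, and let $M_i=M_i'+M_i''$. If the total weight of the cuts is at least $N$, then*

$$\frac N{10}\le\sum_iw_i\Big(\mathrm{rank}(M_i')\log(1+s_i^2\|M_i\|^2)+s_i\|M_i''\|_*\Big). \tag{5}$$

Proof: The point $x^*$ is feasible together with $H_i=(I+s_i^2M_iM_i^\top)^{-1}$. Initially $\Phi=0$, so Lemma 1 gives

$$\frac N5\le\Phi\le\frac N{10}+\sum_iw_i\log\det(I+s_i^2M_iM_i^\top).$$

With $k=\mathrm{rank}(M_i')$, the $(j+k)$-th singular value of $M_i$ is at most the $j$-th singular value of $M_i''$. Now use $\log(1+t^2)\le t$. □

The two-stage structure enters through one inequality. If the columns of $M(\xi)$ lie in the range of $P_\xi$, then

$$\|\mathbb E[M(\boldsymbol\xi)]\|_*\le\sqrt m\;\mathbb E\|M(\boldsymbol\xi)\|_F . \tag{6}$$

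In particular, a matrix of at most $N$ columns of the form $g(x)$ has nuclear norm at most $\sqrt{mN}\,G$. This already gives the rate of [1], by a result of the same kind as those in [4, 10].

**Theorem 2.2** *Use one list of weight $1$ and $N=\lceil32\sqrt m\,GR/\epsilon\rceil$. Repeatedly sweep at the center $v$ and add $(g(v),v)$. Then one of the first $N$ centers is $\epsilon$-optimal.*

Proof: Otherwise every cut has depth $\epsilon$. Then (5) with $M'=0$ gives $N\le10\sqrt{10m}\,GR/\epsilon$, which is false. □

## 3 Minimization with perturbed cuts

To improve on Theorem 2.2, we take each cut near a randomly perturbed incumbent. Few scenarios then change their dual solution, so $M''$ is small.

Let $\bar x\in X$ and $\Delta\le GR/6$, and put $\theta=GR/\Delta$. The following scheme has parameters $\kappa\ge1$ and $\alpha\le\frac12$, a list $\mathcal C_*$ of weight $1$, and some further lists. Its serious and null steps follow bundle methods, especially [7]. The use of random perturbations comes from randomized smoothing [5].

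**Perturbed cut scheme.**

0. Set the incumbent $x=\bar x$, compute $f(\bar x)$, and start with empty lists.

1. Sweep at the center $v$. If $f(v)>f(\bar x)+\kappa\Delta$, add $(g(v),v)$ to $\mathcal C_*$ and repeat this step.

2. Apply a *test* to $u=x+\alpha(v-x)$. The test either accepts $u$, or returns a vector $g$ and a list.

3. If $u$ is accepted (a *serious step*), set $x\leftarrow u$ and compute $f(x)$. Otherwise (a *null step*), add $(g,v)$ to the returned list. Go to step 1.

The scheme stops once the total weight reaches $N$, the master becomes infeasible, or the number of serious steps exceeds $15/\alpha$. It returns its best incumbent. When analyzing a run we assume that $\bar x$ has gap at most $6\Delta$. The run *succeeds* if its output has gap at most $3\Delta$.

**Lemma 2** *Let $\varphi$ be convex with $|\varphi-f|\le\Delta/2$, and let $g\in\partial\varphi(u)$. Suppose that $x$ has gap greater than $3\Delta$ and that $\varphi(u)>\varphi(x)+(\rho-2)\alpha\Delta$ for some $\rho\ge1$. Then $(g,v)$ has a depth $\delta\ge\rho\Delta$ such that*

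$$D:=\varphi(x)-\varphi(u)-g^\top(x-u)\le2\alpha\delta .$$

Proof: Let $\ell(\cdot)=\varphi(u)+g^\top(\cdot-u)$ and $\delta=\ell(v)-\varphi(x)+2\Delta$. Since $\ell(x^*)\le\varphi(x^*)\le\varphi(x)-2\Delta$, we have $g^\top(v-x^*)\ge\delta$. Also,

$$\varphi(u)-\varphi(x)=-(1-\alpha)D+\alpha(\delta-2\Delta).$$

Thus $\alpha\delta>\alpha\rho\Delta+(1-\alpha)D$. Both claims follow because $D\ge0$. □

Suppose that a run fails, that its null steps satisfy Lemma 2, and that it takes at most $15/\alpha$ serious steps. All its cuts then have positive depth, so it exhausts its budget and (5) holds. The cuts in $\mathcal C_*$ have depth $\kappa\Delta$. By (6), they contribute to the right side of (5) at most

$$\sqrt{10Jm}\;\theta/\kappa . \tag{7}$$

**Lemma 3** *Suppose that for every $\Delta\le GR/6$ a run succeeds with probability at least $\frac12$ and makes at most $A(\theta)\theta^\gamma$ sweeps, where $A$ is non-decreasing and $\frac12\le\gamma\le1$. Let $\epsilon\le GR/2$ and $\beta\le\frac12$. Then an $\epsilon$-optimal solution is found with probability at least $1-\beta$ after $O\big(A(6GR/\epsilon)(GR/\epsilon)^\gamma\log\frac1\beta\big)$ sweeps.*

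Proof: The gap of $x_0$ is at most $GR$. Let $k=\lceil\log_2(GR/\epsilon)\rceil$. For $i=1,\dots,k$, perform $k-i+\lceil\log_2(2/\beta)\rceil$ independent runs with $3\Delta=2^{-i}GR$, starting from the best incumbent known before round $i$. The failure probabilities sum to at most $\beta$. The costs are dominated by a geometric series. □

**Theorem 3.1** *Let $0<\epsilon\le GR/2$ and $0<\beta\le\frac12$. A randomized method, which may sweep outside $X$, finds an $\epsilon$-optimal solution of (1) with probability at least $1-\beta$ using*

$$O\Big(m^{5/4}\Big(\frac{GR}\epsilon\Big)^{10/11}\log^5\!\Big(\frac{mGR}\epsilon\Big)\log\frac1\beta\Big)$$

*sweeps. The implied constant is absolute.*

Proof: Let $C$ be a large absolute constant; constants implied by $O(\cdot)$ do not depend on it. Put $\mathcal L=\log(m\theta)$ and $k=\lceil\frac1{11}\log_2\theta\rceil$, and choose

$$\kappa=2^k,\qquad \alpha=\kappa^{-6},\qquad r=m\kappa^3,\qquad N=\lceil Cm^{5/4}\kappa^{10}\mathcal L^5\rceil,$$

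$$b=\lceil2(k+3)\log(20N)\rceil,\qquad \sigma=\frac{\Delta}{2G(\sqrt m+\sqrt{2\log 10r})}.$$

Use further lists $\mathcal C_0,\dots,\mathcal C_{k+2}$ with weights $w_i=2^ib$. Then $J=O(\mathcal L)$ and $b=O(\mathcal L^2\log C)$.

*The test.* At the start of the run, draw independent standard Gaussian vectors $z_1,\dots,z_r\in\mathbb R^{n_1}$. Put $f_j(x)=f(x+\sigma z_j)$. Call an index $j$ *$i$-bad* if

$$\psi_j:=2+\frac{f_j(u)-f_j(x)}{\alpha\Delta}>2^i .$$

For $i=0,1,\dots,k+2$ in turn, draw $w_i$ independent uniform indices. As soon as a drawn index $j$ is $i$-bad, return $g(u+\sigma z_j)$ and $\mathcal C_i$. If this never happens, accept.

A null step for $\mathcal C_i$ draws fewer than $2w_i$ indices, and a serious step fewer than $8\kappa b$. For large $C$, a run therefore has total weight at most $2N$, performs at most $2N$ tests, and draws at most $4N$ indices. Each index costs two sweeps, so the run makes $O(N)$ sweeps.

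*Serious steps.* The function $z\mapsto\mathbb E[L\|P_{\boldsymbol\xi}z\|]$ is $G$-Lipschitz and has Gaussian mean at most $G\sqrt m$. By Gaussian concentration, with probability at least $0.9$ we have $|f_j-f|\le\Delta/2$ everywhere, for all $j$. Assume this.

Convexity and step 1 give $\psi_j\le\kappa+9\le2^{k+3}$. Consequently,

$$\psi_j\le1+\sum_{i=0}^{k+2}2^i\,\mathbf 1\{j\text{ is }i\text{-bad}\}.$$

If for some $i$ the fraction of $i$-bad indices exceeds $2^{-i}/(2(k+3))$, the test accepts with probability at most $1/(20N)$. With probability at least $0.9$ this never happens during the run. Then the average of the $\psi_j$ is at most $\frac32$ at every serious step, and $\frac1r\sum_jf_j$ decreases by at least $\alpha\Delta/2$. That function can decrease by at most $7\Delta$ in total, so there are at most $14/\alpha$ serious steps.

*Changes of the dual solution.* Let $\eta=\sigma\kappa^{-3}$. With $e$ ranging over an orthonormal basis of the range of $P_\xi$, define

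$$\Sigma(p,\xi)=\sum_e\big[F(p+\eta e,\xi)+F(p-\eta e,\xi)-2F(p,\xi)\big].$$

For two points $p,p'$, put $a=a(p,\xi)$, $a'=a(p',\xi)$ and $D(\xi)=F(p,\xi)-F(p',\xi)-a'^\top(p-p')$. The function $w\mapsto F(p+w,\xi)-F(p,\xi)-a^\top w$ is convex and non-negative, so it is at most $\Sigma(p,\xi)$ on the convex hull of the points $\pm\eta e$. It is also at least $(a'-a)^\top w-D(\xi)$. Taking $w$ of length $\eta/\sqrt m$ in the direction $a'-a$ gives

$$\|a'-a\|^2\le2L\|a'-a\|\le\frac{2L\sqrt m}\eta\big(D(\xi)+\Sigma(p,\xi)\big). \tag{8}$$

Next we bound

$$Y=\sup_{x\in X}\frac1r\sum_j\mathbb E[\Sigma(x+\sigma z_j,\boldsymbol\xi)].$$

Fix $\xi$. Then $0\le\Sigma\le2m\eta L$, and $\Sigma$ is $4mL$-Lipschitz in $P_\xi x$. The Gaussian convolution of $F(\cdot,\xi)$ at scale $\sigma$ has second directional derivatives at most $L/\sigma$. For fixed $x$, the mean of $\Sigma(x+\sigma z_j,\xi)$ is therefore at most $m\eta^2L/\sigma$.

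Take an $(\eta/r)$-net of $P_\xi X$ with at most $(1+2Rr/\eta)^m$ points. Apply $e^t\le1+2t$, valid on $[0,1]$, to the exponential moments of $\Sigma/(2m\eta L)$, and sum over the net. This shows that the mean of $\sup_x\frac1r\sum_j\Sigma(x+\sigma z_j,\xi)$ is at most

$$\frac{2m\eta^2L}\sigma+\frac{2m\eta L}r\Big(m\log\Big(1+\frac{2Rr}\eta\Big)+2\Big)=O(m\sigma\alpha\mathcal L\,L).$$

Integrate over $\xi$ and use $G\sigma\le\Delta/\sqrt m$. Markov's inequality gives $Y=O(\sqrt m\,\mathcal L\alpha\Delta)$ with probability at least $0.9$.

Each drawn index is uniform given the past. So, with probability at least $0.9$, the sum of $\mathbb E[\Sigma(x+\sigma z_j,\boldsymbol\xi)]$ over all draws in the run is at most $40NY$.

*Counting the cuts.* The four events above hold together with probability at least $0.6$. Suppose that they hold and the run fails.

Lemma 2, with $\varphi=f_j$ and $\rho=2^i$, applies to each cut in $\mathcal C_i$. Let $M_i'$ have the columns $g(x+\sigma z_j)/\delta$, with $x$, $j$ and $\delta$ taken from the corresponding null step. Its rank is $O(r/\alpha)$. Also $|\mathcal C_i|\le2N/w_i$, so $s_i^2\|M_i\|^2\le20J\theta^2$. The rank terms in (5) thus sum to $O(m\kappa^{10}b\mathcal L)$.

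For $M_i''=M_i-M_i'$, use (6), the Cauchy–Schwarz inequality, and (8) with $p=x+\sigma z_j$ and $p'=u+\sigma z_j$. Since $\mathbb E[D(\boldsymbol\xi)]\le2\alpha\delta$ and $\delta\ge2^i\Delta$,

$$\|M_i''\|_*^2\le mG\cdot\frac{2\sqrt m}{\eta}\cdot\frac{4N\alpha\Delta+40NY}{4^i\Delta^2}=O\Big(\frac{m^{5/2}\mathcal L^{3/2}G^2N}{4^i\kappa^3\Delta^2}\Big).$$

Hence

$$\sum_iw_is_i\|M_i''\|_*=O\big(m^{5/4}b^{3/2}\mathcal L^{5/4}\theta/\kappa\big).$$

Adding (7) and using $\theta\le\kappa^{11}$, inequality (5) becomes

$$N=O\big((\log C)^{3/2}m^{5/4}\kappa^{10}\mathcal L^5\big).$$

This is false for large $C$. A run therefore succeeds with probability at least $0.6$, and Lemma 3 completes the proof. □

## 4 A faster rate for a fixed recourse matrix

The previous proof did not use polyhedrality. Now write

$$F(x,\xi)=\max_{k\le K}\ell_k(x),$$

where the affine functions $\ell_k$ depend on $\xi$ and have slopes $a_k$ with $\|a_k\|\le L$. In this case, perturbations along a single line suffice. For a large absolute integer $C$, choose

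$$\kappa=\lceil\theta^{1/8}\rceil,\qquad r=32K\kappa,\qquad B=\lceil60\log(1+20\theta^2)\rceil,$$

$$N_0=CK\kappa^6B,\qquad N=rN_0,\qquad \alpha=\frac{15B}{N_0},\qquad \sigma=\frac\Delta{20G\sqrt{2\log2K}}.$$

Besides $\mathcal C_*$, use one list $\mathcal C_0$ of weight $r$.

*The test.* Draw one standard Gaussian vector $z$ at the start of the run. Divide the run into *stages*, each ending at a serious step or at its $B$-th null step. At the start of each stage, draw $\omega$ uniformly from $[0,1)$. Put $\tau_j=(j+\omega)/r$ and

$$\hat f(x)=\frac1r\sum_{j=0}^{r-1}f(x+\tau_j\sigma z),\qquad \hat g(x)=\frac1r\sum_{j=0}^{r-1}g(x+\tau_j\sigma z).$$

Accept $u$ if $\hat f(u)\le\hat f(x)-\alpha\Delta$. Otherwise return $\hat g(u)$ and $\mathcal C_0$. A run has at most $N_0$ null steps and $3N_0/B$ stages, and makes $O(N)$ sweeps.

Below, $\mathbb E\sum$ denotes the expectation of a sum over ordered pairs $(k,l)$ with $d=a_l-a_k\ne0$. Call $z$ *good* if

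$$\sigma\,\mathbb E\max_k|a_k^\top z|\le\frac\Delta2,\qquad \mathbb E\sum\frac{\|d\|^2}{|d^\top z|+\alpha\|d\|}\le20K^2G\Big(1+\log\Big(1+\frac1\alpha\Big)\Big). \tag{9}$$

The Gaussian mean of $\max_k|a_k^\top z|$ is at most $L\sqrt{2\log2K}$. For a standard normal $\zeta$, the mean of $1/(|\zeta|+\alpha)$ is at most $1+\log(1+1/\alpha)$. By Markov's inequality, $z$ is good with probability at least $0.8$. For good $z$ we have $|\hat f-f|\le\Delta/2$.

The function $\hat f$ changes from stage to stage. The next lemma shows that serious steps make progress nevertheless.

**Lemma 4** *If $z$ is good, a run takes at most $15/\alpha$ serious steps.*

Proof: By the optimality conditions for (1) (cf. [13, Ch.2]), there are affine minorants $\ell^*$ of $F(\cdot,\xi)$ that are exact at $x^*$ and satisfy $\mathbb E[\ell^*(x)]\ge f^*$ on $X$. Their slopes $a^*$ lie in the convex hull of the $a_k$. Put

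$$t_k=\sigma(a_k-a^*)^\top z,\qquad V_k(x)=\max\{0,\ \ell_k(x)-\ell^*(x)+|t_k|\}.$$

Each $V_k$ is convex, and (9) gives $\mathbb E[V_k(x)]\le f(x)-f^*+\Delta$ on $X$. Since $F\ge\ell^*$,

$$(F-\ell^*)(x+\tau\sigma z)=\max_k\{V_k(x)-|t_k|+\tau t_k\}\qquad\forall\,\tau\in[0,1]. \tag{10}$$

Raise one of the numbers $V_k$ by $t>0$. The right side of (10) then increases by the minimum of $t$ and the positive part of a concave function of $\tau$. This increment takes values in $[0,t]$, and its upper level sets are intervals. For any subinterval of $[0,1]$, its length and the fraction of the $\tau_j$ that it contains differ by at most $1/r$. So the integral of the increment and its average over the $\tau_j$ differ by at most $t/r$.

Let $\bar f(x)=\int_0^1f(x+\tau\sigma z)\,d\tau$. Changing the $V_k$ one at a time from $V_k(x)$ to $V_k(u)$ gives

$$\bar f(u)-\bar f(x)\le\hat f(u)-\hat f(x)+\frac1r\sum_k\mathbb E|V_k(u)-V_k(x)| .$$

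By convexity and non-negativity,

$$|V_k(u)-V_k(x)|\le2\alpha V_k(v)+V_k(x)-V_k(u).$$

By step 1, $\mathbb E[V_k(v)]\le(\kappa+7)\Delta\le8\kappa\Delta$. Hence the function $\Psi=\bar f+\frac1r\sum_k\mathbb E[V_k]$, which does not depend on the stage, satisfies at every serious step

$$\Psi(u)-\Psi(x)\le-\alpha\Delta+\frac{16\alpha K\kappa\Delta}r=-\frac{\alpha\Delta}2 .$$

Finally, $\Psi(\bar x)\le f^*+7\Delta$ and $\Psi\ge f^*-\Delta/2$ on $X$. □

**Lemma 5** *Let $z$ be good. With probability at least $0.9$, either the run succeeds or $M_0=M'+M''$, where $\mathrm{rank}(M')\le3N_0/B$ and*

$$\|M''\|_*^2\le\frac{800K^3GN_0\sqrt\alpha}{r\sigma\Delta}\Big(1+\log\Big(1+\frac1\alpha\Big)\Big).$$

Proof: Put $\lambda=r\sqrt\alpha/K$, which is at most $1$ for large $C$. Fix a stage, a realization $\xi$ and a pair $(k,l)$, and let $\eta=\sigma|d^\top z|$. The numbers

$$\phi_j=(\ell_k-\ell_l)(x+\tau_j\sigma z)$$

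form an arithmetic progression with difference $\pm\eta/r$. Let $\chi=1$ if some $\phi_j$ lies in $[0,\lambda\eta/r]$, and $\chi=0$ otherwise.

The incumbent $x$ is fixed before $\omega$ is drawn. When $\eta>0$, the event $\chi=1$ therefore has conditional probability at most $\lambda$. Let $Y=\mathbb E\sum\chi\eta$ for this stage. By (9), the conditional mean of $Y$ is at most $\lambda K^2\Delta$. With probability at least $0.9$, the values of $Y$ over all stages sum to at most $30\lambda K^2\Delta N_0/B$. Assume this, and assume that the run fails.

At a null step, let $\mathcal J$ be the set of $j$ for which the sweeps select $\ell_k$ at $x+\tau_j\sigma z$ and $\ell_l$ at $u+\tau_j\sigma z$. Put $\nu=|\mathcal J|$. Then $\phi_j\ge0$ on $\mathcal J$, and

$$\hat g(u)-\hat g(x)=\mathbb E\sum\frac\nu r\,d,\qquad \mathbb E\sum\frac1r\sum_{j\in\mathcal J}\phi_j\le D\le2\alpha\delta .$$

Here $D$ and $\delta\ge\Delta$ come from Lemma 2 with $\varphi=\hat f$ and $\rho=1$.

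If $\nu\ge2$, then $\sum_{\mathcal J}\phi_j\ge\frac\eta r\binom\nu2\ge\frac{\eta\nu^2}{4r}$. If $\nu=1$ and $\chi=0$, the single term exceeds $\lambda\eta/r$. In all cases,

$$\frac{\eta\nu^2}{r^2}\le\frac4{\lambda r}\sum_{j\in\mathcal J}\phi_j+\frac{\chi\eta}{r^2}.$$

Put $\gamma=\nu/(r\delta)$. The fractions $\nu/r$ sum to at most $1$ over all pairs, and $\sigma G\le\Delta$. Thus $\mathbb E\sum\alpha\sigma\|d\|\gamma^2\le2\alpha/\Delta$, and

$$\mathbb E\sum(\eta+\alpha\sigma\|d\|)\gamma^2\le\frac{10\alpha}{\lambda\Delta}+\frac Y{r^2\Delta^2}.$$

There are at most $N_0$ null steps, and at most $B$ in each stage. Summed over all null steps, the right side is at most

$$\frac{N_0}\Delta\Big(\frac{10\alpha}\lambda+\frac{30\lambda K^2}{r^2}\Big)=\frac{40KN_0\sqrt\alpha}{r\Delta}. \tag{11}$$

Let $M'$ have columns $\hat g(x)/\delta$. Its rank is at most the number of stages. Then $M''=\mathbb E\sum d\,\vec\gamma^{\,\top}$, where $\vec\gamma$ lists the values of $\gamma$ over the null steps. Therefore

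$$\|M''\|_*^2\le\Big(\mathbb E\sum\|d\|\,\|\vec\gamma\|\Big)^2\le\Big(\mathbb E\sum\frac{\|d\|^2}{\eta+\alpha\sigma\|d\|}\Big)\Big(\mathbb E\sum(\eta+\alpha\sigma\|d\|)\|\vec\gamma\|^2\Big).$$

Bound the first factor by (9) and the second by (11). □

**Theorem 4.1** *Let $0<\epsilon\le GR/2$ and $0<\beta\le\frac12$. A randomized method, which may sweep outside $X$, finds an $\epsilon$-optimal solution of (1) with probability at least $1-\beta$ using*

$$O\Big(K^2\Big(\frac{GR}\epsilon\Big)^{7/8}\log\Big(\frac{GR}\epsilon\Big)\log\frac1\beta\Big)$$

*sweeps. The implied constant is absolute.*

Proof: With probability at least $0.7$, the vector $z$ is good and the conclusion of Lemma 5 holds. Suppose that the run nevertheless fails. By Lemma 4, inequality (5) applies with $J=2$.

Each scenario has at most $K$ distinct slopes, so (7) holds with $K$ in place of $m$. The rank term for $\mathcal C_0$ is at most $r(3N_0/B)\log(1+20\theta^2)\le N/20$. Dividing (5) by $N$ gives

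$$\frac1{20}\le\frac{\sqrt{20K}\,\theta}{\kappa rN_0}+\sqrt{20}\,\frac{R\|M''\|_*}{N_0^{3/2}} . \tag{12}$$

Since $\theta\le\kappa^8$, the first term is at most $1/C$. Substituting the parameters into Lemma 5 gives

$$\frac{R^2\|M''\|_*^2}{N_0^3}=O\Big(\frac{\sqrt{\log2K}\;\log(CK\kappa^6)}{C^{5/2}\sqrt K\,B^2}\Big)=O(C^{-5/2}\log C),$$

because $\log\kappa^6\le B$. Thus (12) is false for large $C$. A run succeeds with probability at least $0.7$ and makes $O(K^2\theta^{7/8}\log\theta)$ sweeps. Apply Lemma 3. □

## 5 A lower bound

The following argument adapts the Wishart construction of Braverman et al. [3]. For linear regression with matrix-vector queries, the same exponent appears, up to logarithms, in [9] (see [6]).

**Theorem 5.1** *Let $\theta$ be sufficiently large. Suppose that a randomized method finds, with probability at least $\frac23$, an $\epsilon$-optimal solution of every instance with $W=(1,-1)$ and $GR/\epsilon\le\theta$. Then it makes $\Omega(\theta^{2/3})$ sweeps in the worst case. This holds wherever it sweeps, and also if a sweep may return $f_\mu$ and $\nabla f_\mu$ for any $\mu>0$.*

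Proof: Let $n=\lfloor(\theta/1300)^{2/3}\rfloor\ge20$ and $\epsilon=1/(100\sqrt n)$. Let $X$ be the unit ball of $\mathbb R^n$, with $x_0=0$ and $R=1$. Draw a $\nu\times n$ standard Gaussian matrix $A$, where $\nu\in\{n-1,n\}$. Take $q=(1,1)$, $h=0$, $c=-e_1/10$ and $\boldsymbol T=\sqrt{\pi/2}\,\boldsymbol\zeta^\top A$, with $\boldsymbol\zeta$ standard Gaussian. Then

$$f(x)=\|Ax\|-x_1/10 .$$

With probability at least $0.99$ we have $\|A\|_F\le10n$, and then $G=13n$ is valid. With ties resolved in favour of the dual solution $1$, a sweep at $x$ is determined by $Sx$, where $S=A^\top A$. The same holds for $f_\mu$, since $f_\mu(x)-c^\top x$ is a function of $x^\top Sx$.

If $\nu=n-1$, then $A$ has a uniformly distributed unit null vector. Its first coordinate exceeds $1/(10\sqrt n)$ in absolute value with probability at least $0.92$, and then $f^*<-\epsilon$. The method thus returns a point with $f<0$ with probability at least $\frac23\cdot0.91>0.6$.

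If $\nu=n$, such a point exists only if the first column of $A$ is within $\frac1{10}$ of the span of the others. That distance is the absolute value of a standard normal variable, so this has probability at most $0.08$.

Suppose that the method, followed by one sweep at its output, makes at most $t\le n/10$ sweeps; truncate it on instances outside the class. We may assume that it multiplies $S$ by $t$ orthonormal vectors. In a basis starting with the first of them, $S_{11}\sim\chi^2_\nu$, and the rest of the first column is $\sqrt{S_{11}}$ times a standard Gaussian vector. The Schur complement is Wishart with $\nu-1$ degrees of freedom, and these three objects are independent.

By induction, the whole run is one fixed function of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-t+1}$ and of other randomness whose law does not depend on $\nu$. Taylor's formula for $\log\Gamma$ gives

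$$\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j+1})\le\tfrac18(\log\Gamma)''(j/2)\le\frac1{4(j-2)} .$$

The divergence between the two cases is therefore at most $t/(4(n-t-2))\le\frac1{32}$. By Pinsker's inequality, their total variation distance is at most $\frac18$. This contradicts $0.6-0.08>\frac18$. □

For fixed $W$, the worst-case number of unsmoothed sweeps thus has an exponent between $2/3$ and $7/8$, uniformly in the first-stage dimension and the distribution. Some dependence on $W$ is unavoidable. If $\Pi(q)$ is a simplex of dimension about $(GR/\epsilon)^2$, then (1) contains the classical hard example of [11]. Theorem 3.1 uses only that $F(\cdot,\xi)$ is convex, globally Lipschitz and a function of an $m$-dimensional projection, so it also covers conic recourse with these properties. Theorem 4.1 uses only that $F(\cdot,\xi)$ has $K$ affine pieces, so it applies with $K=2$ to absolute, hinge and quantile losses.
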